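\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\mix}{\mathsf{m}}
\newcommand{\Ipar}{I_\parallel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Spontaneous breaking of time-reversal symmetry in information-optimal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For linear planar flows, Cocconi, Shi and Vilfan found that the shearing protocols which erase the most positional information are universal and time-reversal symmetric, and asked whether this symmetry can break spontaneously. We prove that both properties can fail for unidirectional flows with a nonlinear profile. For Poiseuille flow in a circular pipe, at fixed total shear and sufficiently long duration $T$, every optimal protocol is a single impulse delivered near $0.462\,T$ or $0.538\,T$, although its advantage over a central impulse is exponentially small. In periodic planar shear flows, any smooth non-negative waveform, compressed into a short burst, approximates all optimal protocols (up to shift, sign and reversal) for a suitable profile and diffusivity. This holds at fixed dissipation and at fixed total shear. In such flows, symmetric protocols can need almost twice the budget to erase the streamwise information equally well, even if they may last twice as long. With that allowance, the factor two is sharp.
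\end{abstract}

\maketitle

Stirring a viscous fluid destroys information about the position of a tracer only with the help of diffusion \cite{Purcell,Villermaux}. The standard example of this cooperation is the dispersion of a solute by the flow in a pipe \cite{Taylor,Aris}. Its effect can be measured without reference to an initial pattern by the mutual information between the initial and final positions of a particle. This measure was proposed by Shi, Golestanian and Vilfan \cite{Shi24} and has since been applied to microswimmers \cite{Shi26}.

Cocconi, Shi and Vilfan \cite{CSV} solved the associated control problem for linear planar flows with an adjustable rate. At fixed total shear the best protocol is an impulse at half time, and at fixed dissipation it is an elliptic sine. Both are invariant under time reversal, in line with numerical optima for a Couette cell \cite{Shi24} and with the symmetry of optimal transport protocols found by Loos \emph{et al.}\ \cite{Loos}. Reference~\cite{CSV} closes by asking for nonlinear problems in which the objective has this symmetry but its optimisers do not. Broken symmetry of optimal protocols is known in quantum control \cite{Bukov}. We know of no earlier mixing problem with a symmetric objective in which every optimum has been shown to be asymmetric.

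Here, we give two answers, both among the simplest nonlinear flows, those with straight parallel streamlines. The first is explicit. At fixed total shear and long times the symmetry breaks in Taylor's pipe, because the ratio of two eigenvalues of the disc is $4.33$ and so exceeds $4$. The second is an existence proof which shows how far the conclusions of Ref.~\cite{CSV} can fail. If the profile and the diffusivity may be chosen, the optimum under either constraint can be made to approximate a short burst of any smooth non-negative shape. This also determines the worst-case cost of insisting on symmetry when the duration may be doubled.\\

\paragraph*{General framework ---}
Write $\mathbf r=(x,y)$, where $x$ runs along the streamlines and $y$ lies in a cross-section $\Sigma$, and let
\begin{equation}\label{eq:flow}
 \mathbf v(\mathbf r,t)=\omega(t)U(y)\,\mathbf e_x ,\qquad 0\le t\le T,
\end{equation}
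with $U$ continuous. The cross-section will be a disc or annulus with reflecting walls, or a periodic interval. The transverse position $y_t$ of a tracer is a Brownian motion with diffusivity $D$, started from the uniform distribution. Its streamwise displacement is
\begin{equation}
 x_T-x_0=Z+\sqrt{2DT}\,G,\qquad Z=\int_0^T\! dt\,\omega(t)U(y_t),
\end{equation}
where $G$ is an independent standard Gaussian. As in Ref.~\cite{CSV}, the mixing efficiency $\Delta I$ is the decrease of the mutual information $I[\mathbf r_T;\mathbf r_0]$ relative to pure diffusion, that is, the increase of the conditional entropy $S[\mathbf r_T|\mathbf r_0]$. The flow does not act on $y$, so
\begin{equation}\label{eq:DI}
 \Delta I[\omega]=S[Z+\sqrt{2DT}G\,|\,y_0,y_T]-S[\sqrt{2DT}G].
\end{equation}
When $x$ has period $2\pi$, displacements are taken modulo $2\pi$. Maximising $\Delta I$ is then the same as minimising the streamwise information
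\begin{align}
 \Ipar[\omega]&\equiv I[\mathbf r_T;\mathbf r_0]-I[y_T;y_0]\nonumber\\
 &=\ln 2\pi-S[x_T-x_0\,|\,y_0,y_T].\label{eq:Ipar}
\end{align}

Up to factors that do not depend on the protocol, the total shear and the dissipation are
\begin{equation}
 \Omega[\omega]=\int dt\,|\omega(t)|,\qquad \sigma[\omega]=\int dt\,\omega^2(t).
\end{equation}
We impose an upper bound on one of them. Under the first constraint $\omega$ may be any finite signed measure, so impulses are allowed. Optimal protocols exist in both cases. Indeed, the admissible set is weakly compact, and weak convergence of $\omega$ gives bounded pathwise convergence of $Z$, hence convergence of \eqref{eq:DI}. Our conclusions also hold under the restriction $\omega\ge0$.

The efficiency is invariant under $\mathcal P\omega(t)=-\omega(t)$, since $G$ is symmetric, and under $\mathcal T\omega(t)=\omega(T-t)$, since $y_t$ is reversible. We call a protocol \emph{symmetric} if $\mathcal T\omega=\omega$ or $\mathcal{PT}\omega=\omega$. The symmetry is spontaneously broken if no optimal protocol is symmetric.

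We will use two standard bounds on the relative entropy of probability densities, the first being Pinsker's inequality \cite{Cover}:
\begin{equation}\label{eq:pinsker}
 \frac12\Big(\int|p-q|\Big)^2\le\int p\ln\frac pq\le\int\frac{(p-q)^2}{q}.
\end{equation}

\paragraph*{Optimal protocol in a pipe under fixed shear ---}
Consider an infinitely long duct with cross-section $R_{\rm in}\le r\le1$, where $r=|y|$ and $0\le R_{\rm in}<1$, in units with $D=1$. Let $U$ be a continuous, strictly monotone function of $r$. This covers two Stokes flows: Poiseuille flow in a pipe, $U=1-r^2$, and the flow between sliding coaxial cylinders, $U=\ln r$. Angular brackets denote averages over $\Sigma$. Subtracting a constant from $U$ does not change $\Delta I$, so we take $\langle U\rangle=0$.

Write the orthonormal Neumann eigenfunctions of $\Sigma$ as $f_{mj}(r)e^{im\theta}$, with eigenvalues $\mu_{m0}<\mu_{m1}<\dots$ for each $m\in\mathbb Z$. The slowest angular mode and the slowest non-constant radial mode are
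\begin{equation}
 (f,\lambda_1)\equiv(f_{10},\mu_{10}),\qquad(\phi,\lambda_2)\equiv(f_{01},\mu_{01}).
\end{equation}
Appendix~\ref{a:modes} shows that
\begin{equation}\label{eq:spectral}
 \frac{2\lambda_1}{\lambda_2}\le0.4618,\qquad
 b\equiv\frac{2\langle\phi f^2\rangle\langle Uf^2\rangle}{\langle U\phi\rangle}>0 .
\end{equation}

\medskip\noindent
\textbf{Result 1.} \emph{In such a duct, fix any bound $\Omega>0$ on the total shear. For all sufficiently large $T$, every optimal protocol has the form $\pm\Omega\,\delta(t-t^*)$ or $\pm\Omega\,\delta(t-T+t^*)$, where}
\begin{equation}\label{eq:tstar}
 t^*=\frac{2\lambda_1}{\lambda_2}\,T-\frac{\ln b}{\lambda_2}+o(1),\qquad T\to\infty .
\end{equation}
\emph{In particular, no optimal protocol is symmetric.}
\medskip

For the pipe, $t^*/T$ tends to $0.4617\ldots$ For a narrow annular gap the limit is close to zero, so the impulse comes early or late in the protocol.

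To prove this, put $\zeta=\Omega/\sqrt{2T}$. When $\zeta$ is small, $\Delta I$ is convex on the admissible set, and every optimum is a single impulse of full strength (Appendix~\ref{a:impulse}). It remains to find its time $t$, which we may take in $[0,T/2]$. The law of $X=\zeta U(y_t)+G$ does not depend on $t$. By Eq.~\eqref{eq:DI}, we must therefore minimise
\begin{equation}\label{eq:calI}
 \mathcal I(t)\equiv I[X;(y_0,y_T)]=\int q\ln q-I[y_T;y_0].
\end{equation}
Here $q$ is the density of $(y_0,X,y_T)$ with respect to the product of its three marginals, and $\int$ is the integral against that product. Expanding the two heat kernels and averaging over the angle of $y_t$ gives
\begin{align}
 q=\sum_{m,j,l}&e^{-\mu_{mj}t-\mu_{ml}(T-t)}\nonumber\\
 &\times f_{mj}(r)f_{ml}(r')e^{im\vartheta}\,\K[f_{mj}f_{ml}](X),\label{eq:q}
\end{align}
where $r,r'$ are the radii of $y_0,y_T$, the angle between them is $\vartheta$, and $\K[\psi](X)=\E[\psi(y_t)|X]$. The operator $\K$ does not increase the supremum norm. Distinct terms of \eqref{eq:q} are orthogonal in $(y_0,y_T)$ for every value of $X$.

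Set $\alpha=e^{-\lambda_2t}$, $\beta=e^{-\lambda_2(T-t)}$, $\gamma=e^{-\lambda_1T}$ and $\kappa=\max(\gamma,\sqrt\alpha)$. Suppose first that $t\ge t_{\min}\equiv\lambda_1T/2\lambda_2$, so that $\kappa\le\gamma^{1/4}$. We split $q=1+\mathcal A+\mathcal B+\mathcal E$, where $\mathcal A$ collects the terms with $m\ne0$ and $j=l=0$. It is independent of $t$. For some $\nu\in(0,1/2]$, uniformly in all variables,
\begin{align}
 \mathcal A&=2\gamma f(r)f(r')\cos\vartheta\;\K[f^2]+O(\kappa^{1+\nu}),\nonumber\\
 \mathcal B&=[\alpha\phi(r)+\beta\phi(r')]\,\K[\phi],\qquad
 \mathcal E=O(\kappa^{2+\nu}),\label{eq:split}
\end{align}
as checked in Appendix~\ref{a:modes}. Thus $\mathcal A=O(\kappa)$ and $\mathcal B=O(\kappa^2)$. Expand $q\ln q$ to second order about $1+\mathcal A$, and use $\ln(1+\mathcal A)=\mathcal A-\mathcal A^2/2+O(\kappa^3)$. Since $\mathcal B+\mathcal E$ is orthogonal to $1$ and to $\mathcal A$,
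\begin{equation}\label{eq:expand}
 \mathcal I(t)=c_T+\frac12\int\mathcal B^2-\frac12\int\mathcal B\mathcal A^2+O(\kappa^{4+\nu}),
\end{equation}
with $c_T$ independent of $t$.

By Bayes' rule, $\K[\psi]$ is the average of $\psi$ with weight $\exp(\zeta XU-\zeta^2U^2/2)$. For bounded $\psi$ this gives
\begin{equation}
 \K[\psi]=\langle\psi\rangle+\zeta X\langle U\psi\rangle+O\big(\zeta^2(1+X^2)\big).
\end{equation}
Since $\E\,\K[\phi]=0$ exactly, we obtain
\begin{align}
 \E\big(\K[\phi]^2\big)&=\zeta^2\langle U\phi\rangle^2+O(\zeta^3),\nonumber\\
 \E\big(\K[\phi]\,\K[f^2]^2\big)&=2\zeta^2\langle U\phi\rangle\langle Uf^2\rangle+O(\zeta^3).
\end{align}
In the two integrals of Eq.~\eqref{eq:expand}, these are multiplied by $\alpha^2+\beta^2$ and $2\gamma^2(\alpha+\beta)\langle\phi f^2\rangle$, respectively. We have $\kappa^\nu=o(\zeta^2)$, because $\kappa$ is exponentially small in $T$. We also have $\beta\le e^{-\lambda_2T/2}=o(\gamma^2)$, because $\lambda_2>4\lambda_1$. Hence, uniformly on $[t_{\min},T/2]$,
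\begin{equation}\label{eq:well}
 \mathcal I(t)=c_T+\frac{\zeta^2\langle U\phi\rangle^2}{2}
 \Big[\alpha^2-2b\gamma^2\alpha+o(\alpha^2+\gamma^4)\Big].
\end{equation}
By \eqref{eq:spectral}, the time at which $\alpha=b\gamma^2$ lies in this interval for large $T$. Every minimiser in the interval therefore satisfies $\alpha/\gamma^2\to b$, which is Eq.~\eqref{eq:tstar}.

Finally, let $t<t_{\min}$, so that $\alpha^2>\gamma$. We have
\begin{equation}
 \E[\phi(y_0)\sin X]=\alpha e^{-1/2}\langle\phi\sin\zeta U\rangle .
\end{equation}
Pinsker's inequality then gives $\mathcal I(t)\ge I[X;y_0]\ge c\,\zeta^2\gamma$ for a constant $c>0$. For large $T$ this exceeds $\mathcal I(T/2)\le\int(q-1)^2=O(\gamma^2)$. Such times are not optimal, and Result~1 is proved.

Equation~\eqref{eq:well} displays the mechanism. Angular diffusion is slower at larger radius, so the initial and final angles reveal something about the radius at which the impulse was received. A weak memory $\alpha$ of the initial radius reduces this leak at first order and adds a leak of its own only at second order. The equation also shows that the gain over a central impulse is only of order $\zeta^2e^{-4\lambda_1T}$. We turn next to flows in which symmetry has a large cost.\\

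\paragraph*{Optimal protocols in planar shear flows ---}
Now let $x$ have period $2\pi$ and let $y$ be a periodic scalar coordinate. A flow \eqref{eq:flow} of this kind is driven by a body force. By a \emph{waveform} we mean a smooth, compactly supported function $w\ge0$ that is not identically zero. Its \emph{copies} are the functions $\pm w(t_0\pm t)$, with independent signs. It is \emph{asymmetric} if it is not even about any time. Protocols are extended by zero outside their time interval.

\medskip\noindent
\textbf{Result 2.} \emph{Fix a waveform $w$, a duration $T$ and $\varepsilon\in(0,1)$. There are a transverse period, a smooth profile $U$, a diffusivity $D$ and a time scale $\tau$ for which the burst}
\begin{equation}
 w_\tau(t)=\tau^{-1}w\big((t-T/2)/\tau\big)
\end{equation}
\emph{is supported in $(0,T)$ and has the following properties.}

\emph{(a) Every optimal protocol for the dissipation budget $\sigma[w_\tau]$ satisfies $\sigma[\omega-\tilde w]\le\varepsilon\,\sigma[w_\tau]$ for some copy $\tilde w$ of $w_\tau$.}

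\emph{(b) Every optimal protocol for the shear budget $\Omega[w_\tau]$ satisfies $\sup_t|\int_{-\infty}^t(\omega-\tilde w)|\le\varepsilon\,\Omega[w_\tau]$ for some copy $\tilde w$ of $w_\tau$.}

\emph{(c) If $w$ is asymmetric, every symmetric protocol of duration at most $2T$ with}
\begin{equation}\label{eq:cheap}
 \sigma[\omega]\le(2-\varepsilon)\sigma[w_\tau]\quad\text{or}\quad
 \Omega[\omega]\le(2-\varepsilon)\Omega[w_\tau]
\end{equation}
\emph{has $\Ipar[\omega]>\Ipar[w_\tau]/\varepsilon$. In particular, the symmetry is spontaneously broken under both constraints.}
\medskip

The idea is to choose profiles for which the waveform $w$ cancels the slowest streamwise Fourier mode exactly. We then place enough of them side by side that a protocol can cancel the mode in all of them only by containing a copy of $w$.

Call a function $V$ \emph{admissible} if it is smooth, has mean zero and has a period in $2\pi\mathbb N$. Let $B_t$, $t\in\mathbb R$, be stationary Brownian motion with unit diffusivity, taken modulo that period, and put
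\begin{equation}\label{eq:F}
 Z_V[\omega]=\int dt\,\omega(t)V(B_t),\qquad F_V[\omega]=\E\,e^{iZ_V[\omega]}.
\end{equation}
We call $V$ a \emph{lock} if $F_V[w]=0$. The following statement is proved in Appendices~\ref{a:identify}--\ref{a:compact}. Weak convergence is tested against continuous functions of compact support.

\medskip\noindent
\textbf{Lemma.} \emph{There is a sequence of locks $V_1,V_2,\dots$ with the following property. Suppose that compactly supported protocols $\omega_n$ have bounded dissipation, or bounded total shear, and that $F_{V_j}[\omega_n]\to0$ for every $j$. Then, along a subsequence, some translates $\omega_n(t_n+\cdot)$ converge weakly to a copy of $w$.}
\medskip

For the moment use $w$ in place of $w_\tau$ in Result~2. Call a compactly supported protocol \emph{bad} in any of three cases: it meets the budget in (a) but violates the estimate there for every copy; it does the same for (b); or $w$ is asymmetric and the protocol is even or odd about some time and satisfies \eqref{eq:cheap}.

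Translates of bad protocols cannot converge weakly to a copy of $w$. In case (a), weak convergence and the bound on the $L^2$ norm would give strong convergence. In case (b), the budget would force the mass of the wrong sign, and the mass away from the support of the copy, to vanish. The primitives would then converge uniformly, since their limit is continuous. In case (c), place the centre of symmetry at the origin. If the shifts $t_n$ had a bounded subsequence, the limit would be even or odd about some time, which no copy of $w$ is. So $|t_n|\to\infty$. One half-line then carries at least the cost of $w$ in the limit, and by symmetry so does the other, contradicting \eqref{eq:cheap}.

The Lemma therefore gives an integer $Q$ and a constant $c>0$ such that
\begin{equation}\label{eq:gap}
 \max_{j\le Q}|F_{V_j}[\omega]|\ge c\quad\text{for every bad }\omega .
\end{equation}
Indeed, otherwise we could choose bad $\omega_n$ with $|F_{V_j}[\omega_n]|<1/n$ for all $j\le n$.

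Take the transverse period to be $QL$ and divide it into $Q$ lanes of width $L$. In lane $j$ set
\begin{equation}\label{eq:lanes}
 U(y)=V_j\big(y/\sqrt{D\tau}\big),
\end{equation}
cut off smoothly within unit distance of the edges. We choose $D$, then $L$, then $\tau\le1$. To a protocol $\omega$ associate $\hat\omega(s)=\tau\omega(T/2+\tau s)$. This map sends $w_\tau$ to $w$ and preserves ratios of costs.

Let $\omega$ have duration $T'\le2T$. A tracer starting in lane $j$ avoids the cutoff regions except with probability $O(1/L)$. Its initial phase within the period of \eqref{eq:lanes} is uniform up to $O(1/L)$ in total variation. Uniformly in $\omega$ and $\tau$, it follows that
\begin{equation}
 \E[e^{i(x_{T'}-x_0)}|\,\text{lane }j]=e^{-DT'}\big(F_{V_j}[\hat\omega]+O(1/L)\big).
\end{equation}
By Eq.~\eqref{eq:Ipar}, $\Ipar$ is the mean relative entropy of the conditional displacement with respect to the uniform law. Conditioning only on the initial lane cannot increase it. Equations~\eqref{eq:pinsker} and \eqref{eq:gap} thus give, for large $L$,
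\begin{equation}\label{eq:lower}
 \Ipar[\omega]\ge I_*\equiv\frac{c^2}{8Q}e^{-4DT}\quad\text{if $\hat\omega$ is bad.}
\end{equation}

For $w_\tau$, the upper bound in \eqref{eq:pinsker} and Parseval's identity give
\begin{equation}\label{eq:upper}
 \Ipar[w_\tau]\le2\,\E\big|\E[e^{iZ}|y_0,y_T]\big|^2+2\sum_{k\ge2}e^{-2DTk^2}.
\end{equation}
The sum is of order $e^{-8DT}$, so we can fix $D$ to make the second term smaller than $\varepsilon I_*/2$.

In the first term, lift $y_t$ to the real line and condition on its lifted endpoints. This cannot decrease the term. At a cost $O(1/L)$, replace $U$ along the whole path by the periodic profile of the initial lane $j$. Given its endpoints, $y_t$ is a Brownian bridge, and $y_{T/2}$ is a Gaussian whose width does not depend on $\tau$. As $\tau\to0$, the process $y_{T/2+\tau s}/\sqrt{D\tau}$, taken modulo the period of $V_j$, therefore converges in law to $B_s$ on bounded intervals of $s$. The conditional expectation tends to $F_{V_j}[w]=0$. By dominated convergence, taking $L$ large and then $\tau$ small gives $\Ipar[w_\tau]<\varepsilon I_*$. Comparison with \eqref{eq:lower} proves (a), (b) and (c).\\

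\paragraph*{Bounds on the cost of symmetry ---}
The number $2$ in Eq.~\eqref{eq:cheap} cannot be increased. Take any flow \eqref{eq:flow} that is periodic in $x$, and any protocol $\omega$ of duration $T$. Let $\omega_{\rm s}$ consist of $\omega$ followed by $\mathcal T\omega$. This protocol is symmetric, lasts $2T$, and satisfies
\begin{equation}\label{eq:double}
 \Omega[\omega_{\rm s}]=2\Omega[\omega],\quad
 \sigma[\omega_{\rm s}]=2\sigma[\omega],\quad
 \Ipar[\omega_{\rm s}]\le\Ipar[\omega].
\end{equation}
For the last inequality, condition on $y_T$ in addition to $y_0$ and $y_{2T}$. This cannot raise the entropy of the displacement. The displacements in the two halves are then independent, so their sum has at least the entropy of the first.

If the duration may be doubled, twice the budget is thus always enough for a symmetric protocol to match the streamwise performance of a given one. By Result~2(c), no smaller factor is enough for all planar shear flows. This holds for total shear and for dissipation alike.\\

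\paragraph*{Conclusion ---}
Time-reversal symmetry can break spontaneously in information-optimal mixing, which answers the question of Ref.~\cite{CSV}. At fixed total shear and long times it does so in Poiseuille flow, where the optimum is still an impulse but its time is set by the spectrum of the cross-section [Eq.~\eqref{eq:tstar}]. For general periodic shear profiles there is no universal optimal waveform under either constraint. When the duration may be doubled, the worst-case cost of symmetry is exactly a factor of two [Eqs.~\eqref{eq:cheap} and \eqref{eq:double}].

These results concern the shape and the cost of optimal protocols. The absolute differences in information are small: the gain in the pipe decays exponentially with $T$, and Result~2 uses a diffusivity for which $\Ipar$ is small even without stirring. The profiles in Result~2 come from a compactness argument and are not explicit. We have not determined the duration at which the pipe optimum leaves the midpoint, whether a classical Stokes flow breaks the symmetry at fixed dissipation, or whether the cost of symmetry can exceed two when the duration is not doubled.

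\section*{End Matters}

\appendix

\section{Proof of Eqs.~\eqref{eq:spectral} and \eqref{eq:split}}\label{a:modes}

For the disc, $\lambda_1=k_1^2$ and $\lambda_2=k_2^2$, where $k_1=1.84118\ldots$ and $k_2=3.83170\ldots$ are the first positive zeros of $J_1'$ and $J_1$ \cite{AS}. Thus $2\lambda_1/\lambda_2=0.4617\ldots$

For an annulus, use the increasing trial function $u=J_1(k_1r)$. Integration by parts gives
\begin{equation}
 \int_{R_{\rm in}}^1\! dr\,r\Big(u'^2+\frac{u^2}{r^2}-k_1^2u^2\Big)=-(ruu')\big|_{R_{\rm in}}\le0,
\end{equation}
so $\lambda_1\le k_1^2$. The function $\phi'(r)e^{i\theta}$ is a Dirichlet eigenfunction of the annulus with eigenvalue $\lambda_2$. Extended by zero, it is a trial function for the Dirichlet problem of the disc with $m=1$, whose lowest eigenvalue is $k_2^2$. Hence $\lambda_2\ge k_2^2$, which proves the first part of \eqref{eq:spectral}. Being a Dirichlet eigenvalue, $\lambda_2$ also diverges as the gap closes.

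The radial equations are
\begin{equation}
 (rf')'=(r^{-1}-\lambda_1r)f,\qquad(r\phi')'=-\lambda_2r\phi .
\end{equation}
By Sturm's theorem we may take $f>0$ in the interior, and $\phi$ negative and then positive. Both right-hand sides then change sign once, from positive to negative. Since $rf'$ and $r\phi'$ vanish at both ends, $f$ and $\phi$ are strictly increasing. The constant $b$ does not depend on the sign of $U$, so take $U$ increasing too. As $\langle U\rangle=\langle\phi\rangle=0$, each of the three averages in $b$ is the covariance of two strictly increasing functions of $r$. Hence $b>0$.

For \eqref{eq:split}, note that the number of eigenvalues below a given level and the suprema of the eigenfunctions grow at most polynomially. For $1\le t\le T/2$, each group of terms in \eqref{eq:q} considered below is therefore bounded by a constant times its slowest exponential.

The terms of $\mathcal A$ with $|m|\ge2$ are $O(e^{-\mu_{20}T})$, and $\mu_{20}>\lambda_1$. The terms of $\mathcal E$ with $m=0$ have exponent at least $\min(\mu_{02},2\lambda_2)\,t$, and this rate exceeds $\lambda_2$. The terms of $\mathcal E$ with $m\ne0$ have $(j,l)\ne(0,0)$. Since $\mu_{m0}\ge\lambda_1$ and $\mu_{m1}\ge\lambda_2$, they are of order
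\begin{equation}
 \gamma e^{-(\lambda_2-\lambda_1)t}\le\gamma\alpha^{3/4}\le\kappa^{5/2}.
\end{equation}
These three bounds give \eqref{eq:split}.

\section{Optimality of a single impulse}\label{a:impulse}

Let $Z_0,Z_1$ be random variables bounded by $\zeta_0\le1$ and independent of $G$, and let $Z_s=(1-s)Z_0+sZ_1$. We claim that, if $\zeta_0$ is below an absolute constant,
\begin{equation}\label{eq:convex}
 \frac{d^2}{ds^2}S[Z_s+G]\ge\frac12\Var(Z_1-Z_0),\quad 0\le s\le1 .
\end{equation}
Entropy is invariant under translations, so we may differentiate in the centred direction $Y=Z_1-Z_0-\E(Z_1-Z_0)$. Let $g$ be the density of $G$ and $p(u)=\E g(u-Z_s)$. The derivatives of $p$ in this direction are $\dot p=-\E[Yg'(u-Z_s)]$ and $\ddot p=\E[Y^2g''(u-Z_s)]$. After two integrations by parts, the left-hand side of \eqref{eq:convex} is
\begin{equation}
 \E\big[Y^2(-\ln p)''(Z_s+G)\big]-\int du\,\frac{\dot p^2}{p}.
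\end{equation}
Direct differentiation gives the known identity \cite{HN}
\begin{equation}
 (-\ln p)''(u)=1-\Var(Z_s|Z_s+G=u),
\end{equation}
which is at least $1-\zeta_0^2$. Since $\E Y=0$, we may subtract $g'(u)$ inside $\dot p$. This gives
\begin{equation}
 \int du\,\frac{\dot p^2}{p}\le\zeta_0^2\,\E Y^2\int du\,
 \frac{\sup_{|z|\le1}g''(u-z)^2}{\inf_{|z|\le1}g(u-z)} .
\end{equation}
The last integral is finite, and \eqref{eq:convex} follows.

For large $T$ we have $\zeta\max|U|\le\zeta_0$. Apply \eqref{eq:convex} to $Z/\sqrt{2T}$, conditionally on $(y_0,y_T)$. It shows that $\Delta I$ is convex along the segment joining any two admissible protocols $\omega_0,\omega_1$. The convexity is strict unless $\int(\omega_1-\omega_0)U(y_t)$ is almost surely a function of the endpoints.

The support of the reflected Brownian bridge contains every continuous interior path joining its endpoints. Since $U$ is strictly monotone, a radial deformation of such a path can change $U(y_t)$ by any sufficiently small continuous function supported in $(0,T)$. Strict convexity therefore holds whenever $\omega_1-\omega_0$ is nonzero on $(0,T)$.

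Since $\Delta I$ is even and vanishes at $\omega=0$, it follows that $\Delta I[s\omega]$ is strictly increasing in $s\ge0$ whenever $\omega$ is nonzero on $(0,T)$. Impulses at $0$ or $T$ have no effect on \eqref{eq:DI}. An optimum thus spends its whole budget in $(0,T)$. If it were not a single impulse, it would be a proper convex combination of its restrictions to two disjoint sets, each rescaled to the full budget. By strict convexity, one of these would be better.

\section{Identification of the waveform}\label{a:identify}

In the remaining appendices, $\|\omega\|$ denotes either $\sigma[\omega]^{1/2}$ or $\Omega[\omega]$, and \emph{cost} means the corresponding $\sigma$ or $\Omega$. Protocols may have unbounded support. For admissible $V$, let $\Psi$ be its periodic primitive with $\Psi(0)=0$, and define the norm $N(V)=\max|V|+2\max|\Psi|$. Then
\begin{equation}\label{eq:L2}
 \big(\E Z_V[\omega]^2\big)^{1/2}\le N(V)\|\omega\|.
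\end{equation}
For total shear this is immediate. For dissipation it is Young's inequality, since the covariance $\sum_k|\hat V_k|^2e^{-k^2|t|}$ of $V(B_t)$ has integral $2\sum_k|\hat V_k|^2/k^2\le2\max\Psi^2$. The bound defines $Z_V[\omega]$ for all $\omega$ of finite cost. Since $Z_V[\omega]$ is bilinear, it also gives
\begin{align}
 |F_V[\omega]-F_V[\omega']|&\le N(V)\|\omega-\omega'\|,\nonumber\\
 |F_V[\omega]-F_{\tilde V}[\omega]|&\le N(V-\tilde V)\|\omega\|.\label{eq:Lip}
\end{align}

We first show that \emph{if $\omega$ has finite cost and $\re F_V[\omega]=\re F_V[w]$ for all admissible $V$, then $\omega$ is a copy of $w$.} We may normalise $\int w=1$. Applying the hypothesis to all multiples of $V$ shows that $|Z_V[\omega]|$ and $|Z_V[w]|$ have the same law.

Take $V=\cos y$, so that $|Z_V[\omega]|\le1$ almost surely. Condition on the path in $[-A,A]$. For $t>A$ the conditional mean of $\cos B_t$ is $e^{-(t-A)}\cos B_A$, and similarly for $t<-A$. Therefore
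\begin{equation}
 \Big|\int_{[-A,A]}dt\,\omega(t)\cos B_t\Big|\le1+o(1)
\end{equation}
almost surely, with a deterministic error that vanishes as $A\to\infty$. With positive probability, $\cos B_t$ is uniformly close on $[-A,A]$ to any given continuous function with values in $[-1,1]$. Hence $\Omega[\omega]\le1$.

Next take $V=\cos ky$ with $k\ne0$ rational. Equality of second moments says that
\begin{equation}
 \iint ds\,dt\,\omega(s)\omega(t)e^{-k^2|t-s|}
\end{equation}
is unchanged when $\omega$ is replaced by $w$. Letting $k\to0$ gives $(\int\omega)^2=1$, so after a change of sign $\omega$ is a probability measure. By uniqueness of Laplace transforms, $|t-s|$ has the same law under $\omega\otimes\omega$ as under $w\otimes w$. The two supports thus have the same diameter $d>0$. We translate them so that both have convex hull $[0,d]$.

Let $W$ be Brownian motion on the line with unit diffusivity and $W_0=0$. Let $t_1,t_2,\dots$ be independent samples from $\omega$, independent of $W$. For even $n$, polarise the identity $\E Z_V[\omega]^n=\E Z_V[w]^n$ and evaluate it on the functions $e^{ik_jy}$, with nonzero rational $k_j$ of sum zero. This shows that
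\begin{equation}
 \E\exp\Big(i\sum_{j\le n}k_jW_{t_j}\Big)
\end{equation}
is unchanged when the $t_j$ are sampled from $w$. By continuity the same holds for all real $k_j$ of sum zero. The array of differences $W_{t_i}-W_{t_j}$ therefore has the same law for $\omega$ and $w$. So does the family
\begin{equation}
 R=\sup_{i,j}(W_{t_i}-W_{t_j}),\qquad \xi_i=\frac{W_{t_i}-\inf_jW_{t_j}}{R}.
\end{equation}

Almost surely, $R$ is the oscillation of $W$ on the support of $\omega$. Schilder's theorem \cite{DZ} states that, as $a\to\infty$, $W/a$ obeys a large deviation principle in $C[0,d]$ with speed $a^2$ and good rate function $\frac14\int\dot\varphi^2$. Among paths from the origin with oscillation at least one on the support, this rate is minimised exactly by $\varphi(t)=\pm t/d$, by the Cauchy--Schwarz inequality. The infimum is the same if the oscillation must exceed one. Conditioned on $R\ge a$, the path $W/a$ thus concentrates on these two lines, with equal weights by symmetry.

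The conditional law of $(\xi_i)$ consequently tends to the equal mixture of the laws of $(t_i/d)$ and $(1-t_i/d)$. By the law of large numbers, this mixture determines the unordered pair formed by $\omega$ and its reversal. That pair is therefore the same as for $w$, which proves the claim.

\section{Construction of the locks}\label{a:locks}

We show that \emph{if none of $\omega^1,\omega^2,\dots$ is a copy of $w$, and their costs have a finite sum, then some lock $V$ has $F_V[\omega^i]\ne0$ for all $i$.}

A \emph{mixture} $\mix$ assigns weights $\mix_j\ge0$ of sum one to finitely many admissible profiles $V^{(j)}$. Put $F_\mix=\sum_j\mix_j\re F_{V^{(j)}}$. The profile $V_+=0$ has $F_{V_+}=1$. For $V_-=3\cos(ky)/\!\int w$, the number $F_{V_-}[w]$ tends to $J_0(3)<0$ as $k\to0$. Fix a small rational $k$ for which its real part is negative. Some mixture $\mix^0$ of $V_+$ and $V_-$, with positive weights, then has $F_{\mix^0}[w]=0$.

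For each $i$, the points $(F_\mix[w],F_\mix[\omega^i])$ form a convex set in the plane. It contains $(1,1)$ and has points on both sides of the vertical axis. If it met that axis only at the origin, it would have empty interior and so would lie in the diagonal. Appendix~\ref{a:identify} would then make $\omega^i$ a copy of $w$. Hence there is a mixture $\mix^i$ with $F_{\mix^i}[w]=0$ and $F_{\mix^i}[\omega^i]\ne0$.

By \eqref{eq:Lip}, $F_{\mix^0}[\omega^i]\ge1/2$ for all $i$ beyond some $i_1$. Consider
\begin{equation}
 \mix=\Big(1-\sum_{i\le i_1}s_i\Big)\mix^0+\sum_{i\le i_1}s_i\mix^i,
\end{equation}
with $s_i>0$ and $\sum s_i<1/3$. Then $F_\mix[w]=0$, and $F_\mix[\omega^i]>0$ for $i>i_1$. For $i\le i_1$, $F_\mix[\omega^i]$ is an affine function of $(s_1,\dots,s_{i_1})$ that is not identically zero. A generic choice thus gives $F_\mix[\omega^i]\ne0$ for all $i$.

We now realise $\mix$ by a single profile. Let $\mix(z)$ be obtained by moving a small weight $z$, of either sign, from $V_-$ to $V_+$. For large $M\in2\pi\mathbb N$, divide $[0,M]$ into consecutive intervals $[a_{j-1},a_j]$ of lengths $\mix_j(z)M$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With $\Psi^{(j)}$ the primitive of $V^{(j)}$, put
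\begin{equation}
 \Psi(y)=\sum_j\chi(y-a_{j-1})\chi(a_j-y)\Psi^{(j)}(y)
\end{equation}
on $[0,M]$. Extend $\Psi$ evenly and with period $2M$, and let $V_{M,z}=\Psi'$. This profile is admissible and continuous in $z$, and $N(V_{M,z})$ is bounded uniformly in $M$ and $z$. It is odd, so $F_{V_{M,z}}$ is real.

For every protocol of finite cost,
\begin{equation}\label{eq:juxtapose}
 F_{V_{M,z}}[\omega]\to F_{\mix(z)}[\omega],\qquad M\to\infty,
\end{equation}
uniformly in $z$. By \eqref{eq:Lip} it suffices to check this for compactly supported $\omega$. With probability tending to one, the path then stays inside one interval, away from the cutoffs, and its initial phase is asymptotically uniform. The $j$th interval contributes $\frac12\mix_j(z)F_{V^{(j)}}[\omega]$ and its mirror image contributes the complex conjugate. This proves \eqref{eq:juxtapose}.

Now $F_{\mix(z)}[w]$ is a positive multiple of $z$. The intermediate value theorem gives $z_M\to0$ for which $V_{M,z_M}$ is a lock. By the uniform bound on $N$, we have $F_{V_{M,z_M}}[\omega^i]\ge1/2$ for all $i$ outside a finite set that does not depend on $M$. For the remaining $i$, the values tend to $F_\mix[\omega^i]\ne0$. Any sufficiently large $M$ gives the required lock.

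\section{Proof of the Lemma}\label{a:compact}

The admissible profiles form a separable space in the norm $N$. Let $V_1,V_2,\dots$ be dense among the locks, and let $\omega_n$ be as in the Lemma, with costs at most $C_0$. By \eqref{eq:Lip},
\begin{equation}\label{eq:alllocks}
 F_V[\omega_n]\to0\quad\text{for every lock }V .
\end{equation}

We first separate $\omega_n$ into bursts, in the manner of concentration-compactness \cite{Lions}. List intervals $[j,j+1)$, $j\in\mathbb Z$, in order of decreasing cost, with left endpoints $j_n^1,j_n^2,\dots$ Pass to a diagonal subsequence along which each difference $j_n^p-j_n^{p'}$ is eventually constant or diverges. Group the indices whose differences stay bounded, and choose one representative $t_n^i$ from each group. Along a further subsequence, $\omega_n(t_n^i+\cdot)$ converges weakly to some $\omega^i$ for every $i$. By lower semicontinuity, the costs of the $\omega^i$ sum to at most $C_0$.

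An interval outside the first $p$ in the list has cost at most $C_0/p$. It follows that any subsequential weak limit of integer translates of $\omega_n$ is zero or a translate of some $\omega^i$.

If some $\omega^i$ is a copy of $w$, the Lemma holds. Otherwise, Appendix~\ref{a:locks} gives a lock $V$ with $F_V[\omega^i]\ne0$ for all $i$. We show that this contradicts \eqref{eq:alllocks}. Choose $i_0$, and then $A$, such that
\begin{align}
 N(V)\|\omega^i\|&\le\tfrac12 &&(i>i_0),\nonumber\\
 N(V)\|\omega^i1_{|t|>A}\|&\le\tfrac12|F_V[\omega^i]| &&(i\le i_0).\label{eq:tails}
\end{align}

Let $P>\max(2A,4i_0,2)$ be an integer, and sort the intervals $[jP,(j+1)P)$ into $P$ classes according to $j$ modulo $P$. At most $2i_0$ classes meet the windows $[t_n^i-A,t_n^i+A]$ with $i\le i_0$. One of the other classes has cost at most $2C_0/P$. Call its intervals \emph{gaps}, and the intervals between them \emph{blocks}. Let $\chi_l$ equal one on the $l$th block and fall linearly to zero within unit distance of it. Put $Z_l=Z_V[\chi_l\omega_n]$ and $z_l^2=\E Z_l^2$. By \eqref{eq:L2}, $\sum_lz_l^2\le C_1$, with $C_1$ independent of $n$ and $P$.

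The blocks are nearly independent. Let $\lambda$ be the spectral gap of $B$ and $\rho=e^{-\lambda(P-2)}$. Write $Y_l=\exp(i\sum_{l'\le l}Z_{l'})$. Let $u_l$ be the standard deviation of the conditional mean of $Y_l$, given the position of $B$ at the end of the support of $\chi_l$. The Markov property and $|Y_l-Y_{l-1}|\le|Z_l|$ give
\begin{align}
 u_l&\le z_l+\rho u_{l-1},\nonumber\\
 |\E Y_{l+1}-\E Y_l\,\E e^{iZ_{l+1}}|&\le\rho u_lz_{l+1}.
\end{align}
The first inequality implies $\sum u_l^2\le C_1/(1-\rho)^2$. Sum the second over $l$, and use \eqref{eq:Lip} for the part of $\omega_n$ removed in the gaps. Uniformly in $n$, we find
\begin{equation}\label{eq:factor}
 \Big|F_V[\omega_n]-\prod_l\E e^{iZ_l}\Big|\le\frac{C_1\rho}{1-\rho}+O(P^{-1/2}).
\end{equation}

Keep $P$ fixed and let $n\to\infty$. Given any sequence of blocks, translate them to a fixed position. Along a subsequence, $\chi_l\omega_n$ converges weakly to zero or to a cutoff of a translate of some $\omega^i$. The corresponding $Z_l$ converges pathwise and boundedly, so $z_l$ and $\E e^{iZ_l}$ converge too.

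For large $n$ the $i_0$ windows lie in distinct blocks. By \eqref{eq:tails}, the block containing the $i$th window has $\liminf|\E e^{iZ_l}|\ge\frac12|F_V[\omega^i]|$. For any sequence of other blocks, the limit involves only some $\omega^i$ with $i>i_0$, or the part $|t|>A$ of some $\omega^i$ with $i\le i_0$. Its value of $z_l$ is therefore at most $1/2$. Hence all the other blocks have $z_l\le1$ once $n$ is large, and for them
\begin{equation}
 |\E e^{iZ_l}|\ge1-z_l^2/2\ge e^{-z_l^2}.
\end{equation}
Consequently,
\begin{equation}
 \liminf_{n\to\infty}\Big|\prod_l\E e^{iZ_l}\Big|\ge e^{-C_1}\prod_{i\le i_0}\frac{|F_V[\omega^i]|}{2}>0 .
\end{equation}
This bound does not depend on $P$, while the error in \eqref{eq:factor} vanishes as $P\to\infty$. Thus $F_V[\omega_n]$ does not tend to zero, contradicting \eqref{eq:alllocks}. The Lemma follows.

\end{document}
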